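# An oracle lower bound for contextual bandits with knapsacks that sell out, and an extension to approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Devanur and Li (2016) obtained square-root regret for contextual bandits with knapsacks using polynomially many calls to an arg max oracle. In their model, play ends when the first resource runs out. We ask whether their guarantee extends to the setting where play continues and only the actions that need a sold-out resource are blocked. Statistically it does, but oracle efficiency is lost. With $d$ resources, regret $T^{1-\xi}$ against the best fixed policy can require $2^{\Omega(d)}$ calls, for every constant $\xi>0$. We also determine the tradeoff between calls and regret. With $K$ actions, $N$ policies, $M$ calls, and a constant number $k$ of resources per context, the minimax regret is
$$\Theta\Big(\min\Big\{T,\ \sqrt{KT\ln N\,(1+d/\ln M)^{k}}\Big\}\Big)$$
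over a wide range of parameters. Finally, we show that polynomially many calls cannot even secure a constant fraction of the best policy's reward. The lower bounds are unconditional and hold for i.i.d. data.

## 1 Introduction

In *contextual bandits with knapsacks* (CBwK), an agent repeatedly sees a context and picks an action, which earns a reward and draws on $d$ limited resources. Badanidiyuru, Langford and Slivkins (2014) introduced the problem for an arbitrary policy set $\Pi$ and solved it with an inefficient algorithm. Agrawal, Devanur and Li (2016), building on Agarwal et al. (2014), obtained regret $\tilde O\big((1+\mathrm{OPT}/B)\sqrt{KT\ln|\Pi|}\big)$ with $\tilde O(d\sqrt{KT\ln|\Pi|})$ calls to an arg max oracle (AMO) for $\Pi$. Here $B$ is the budget, and OPT is the reward of the best mixture of policies that meets every budget in expectation.

OPT is the right benchmark when the first exhausted resource ends the process. The motivating applications behave differently. An ad platform keeps running after one advertiser's budget is spent, and an airline keeps selling after one flight is full (Talluri and van Ryzin, 1998). The deployed policy stays in place, and its infeasible recommendations are dropped.

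Badanidiyuru et al. remark that forbidding infeasible actions is essentially equivalent to stopping. This is true if the benchmark must abandon any policy that could violate a constraint. It fails if the policy is kept. For example, let $B=T/d$ and let every request pay 1. Suppose half of the requests need resource 1, and the rest are spread evenly over the other resources. If $\Pi$ consists of "accept all" and "reject all", then $\mathrm{OPT}=2T/d$, while running "accept all" to the end earns about $T/2$. So a guarantee against OPT says little about how an algorithm compares with the policies in $\Pi$ once resources can sell out. This paper asks whether an efficient algorithm can compete with those policies.

Most earlier oracle lower bounds in online learning use adversarial data (Hazan and Koren, 2016; Wu, 2026). So does the hardness of sleeping experts, which Kanade and Steinke (2014) derive from agnostic learning of disjunctions. The closest results for i.i.d. data concern multi-group learning. Deng, Hsu and Liu (2024) assume a joint oracle over groups and hypotheses, and Okoroafor (2026) shows that separate oracles do not suffice in general. In our problem the benchmark is a single member of the very class that the oracle optimizes over, and the difficulty comes from the inventory alone. We know of no earlier lower bound for it.

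**Main Contributions.** We show that the result of Agrawal et al. cannot be extended to this setting, and we measure the loss.

- With two actions and $d=\ln^2T$ resources, there are instances where their regret against OPT is $\tilde O(\sqrt T)$, and an unrestricted algorithm has regret $\tilde O(\sqrt T)$ against the best policy. Every algorithm with $\mathrm{poly}(T)$ calls has worst-case regret $T^{1-o(1)}$ against the best policy.
- If each context involves $k$ resources, a limit of $M$ calls multiplies the usual rate $\sqrt{KT\ln N}$ by $(1+d/\ln M)^{k/2}$. Our upper and lower bounds agree up to a constant for each fixed $k$. Already for $k=1$, efficiency costs a factor of about $\sqrt d$.
- No oracle-efficient algorithm achieves a constant-factor approximation.

Several known ideas enter the proofs. Hiding a vertex from a linear optimization oracle is familiar from lower bounds for norm maximization (Brieden et al., 2001). The correlation between conjunctions and parities is a standard source of hardness in agnostic learning (Feldman, 2012). The shape of our tradeoff resembles the one for refuting random constraint satisfaction problems (Raghavendra, Rao and Schramm, 2017).

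**Organization.** Section 2 gives the model and the main theorems. Section 3 constructs the hard instance, and Section 4 analyzes it. Section 5 treats approximation. The appendices prove two technical lemmas and the upper bound.

## 2 Preliminaries and Main Results

**CBwK with sell-outs.** There is a set $A$ of $K$ actions, including a no-op $\bot$. There are $d$ resources with $B$ units each. In context $x$, action $a$ needs one unit of each resource in a known set $U(x,a)\subseteq[d]$. The no-op needs nothing and pays nothing. The instance has *width* $k$ if $U(x):=\bigcup_aU(x,a)$ has at most $k$ elements for every $x$.

In each round $t\in[T]$, a pair $(x_t,r_t)$ with $r_t\in[0,1]^A$ is drawn i.i.d. from an unknown distribution. The algorithm sees $x_t$ and picks $a_t$. If all of $U(x_t,a_t)$ is in stock, those units are consumed, and the algorithm receives and observes $r_t(a_t)$. Otherwise the action is *blocked* and acts as $\bot$.

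Known unit consumption is a special case of the random consumption allowed by Agrawal et al. This makes our lower bounds stronger. Our upper bound is claimed only for this case.

**Policy Set.** The set $\Pi$ consists of at most $N$ maps from contexts to actions. The algorithm may play any action, whether or not a policy recommends it.

**Benchmark and Regret.** Let $\mathrm{VAL}(\pi)$ be the expected total reward from choosing $a_t=\pi(x_t)$ in every round. Define
$$\mathrm{VAL}:=\max_{\pi\in\Pi}\mathrm{VAL}(\pi),\qquad \mathrm{regret}(T):=\mathrm{VAL}-\mathbb E[\text{total reward of the algorithm}].$$

**AMO.** A call submits a finite list of contexts $x_i$ and vectors $\tilde r_i\in\mathbb R^A$. It returns a policy in $\Pi$ maximizing $\sum_i\tilde r_i(\pi(x_i))$. Ties are broken by a fixed order that is part of the instance. The algorithm receives the full truth table of that policy and has no other access to $\Pi$. It may be randomized, may submit contexts it has never observed, and has unlimited computation.

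Let $\mathcal R(M)$ be the minimax regret of algorithms making at most $M$ calls, over all instances with parameters $T,K,d,k,N$ and any budget.

**Main Results.** Throughout, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $T\ge C$.

**Theorem 1.** *Let $2\le K\le T\le M$, $1\le k\le\ln T$, $2k\le d\le cT/\ln T$ and $\ln N\ge C\ln M\ln^2T$. Then*
$$\mathcal R(M)\ \ge\ \frac{c}{k2^k}\min\Big\{T,\ \sqrt{KT\ln N\cdot\max\Big\{1,\frac{d}{44\ln M}\Big\}^{k}}\Big\}-C.$$
*The hard instances have $B=\Theta(T/d)$ and a known context distribution.*

**Theorem 2.** *Let $2\le K\le T$ and $d\le T$.*

*(a) With $M=2^dT^C$ calls, $\mathcal R(M)=O\big(k\sqrt{KT(d+\ln(TN))}\big)$.*

*(b) If $M\ge T^C$ and $k\le \ln T$, then $\mathcal R(M)=O\Big(k\sqrt{KT\ln(MN)\,\big(e+4ed/\ln M\big)^k}\Big)$.*

Regret never exceeds $T$. So wherever Theorems 1 and 2(b) both apply, they agree up to a factor $e^{O(k)}$, which gives the rate in the abstract. Letting the width grow gives an exponential lower bound on the number of calls.

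**Corollary 3.** *For every $\xi\in(0,1)$ there is $c_\xi>0$ such that the following holds for all large $T$. Let $\ln T/c_\xi\le d\le\sqrt T$, $K=2$, $k=\lceil\frac\xi2\log_2T\rceil$ and $\ln N=d\ln^2T$. Then*
$$\mathcal R(e^{c_\xi d})\ge T^{1-\xi},\qquad\text{whereas}\qquad \mathcal R(2^dT^C)=\tilde O(\sqrt{dT}).$$

*Proof.* Take $c_\xi=\min\{1/C,\,2^{-2/\xi}/44\}$ and $M=e^{c_\xi d}$. Theorem 1 applies, and $(d/(44\ln M))^k\ge T$. Its bound is therefore $cT/(k2^k)-C\ge T^{1-\xi}$. The second claim is Theorem 2(a). ∎

For $d=\lceil\ln^2T\rceil$, both $\ln N$ and $\mathrm{OPT}/B\le T/B$ are polylogarithmic on the hard instances. This gives the first contribution listed above.

## 3 Hard instance for the problem with sell-outs

We plant one policy that makes good choices on half of the requests and bad choices on the other half. A hidden parity of the requested resources decides which half a request belongs to. Early in the run, the policy sells out a set of resources that blocks all of its bad requests, so it earns well. To single it out with the oracle, however, an algorithm would essentially have to guess that set.

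**Resources and bundles.** Let $n=\lfloor d/2k\rfloor$, $D=2kn\in[d/2,d]$ and $B=\lfloor T/(20D)\rfloor$. We use $D$ resources, named $(i,j,\sigma)\in[k]\times[n]\times\{\pm1\}$, and call $i$ the *group*. A *bundle* $u=\{(i,j_i,\sigma_i)\}_{i\in[k]}$ has one resource from each group.

Given $s\in\{\pm1\}^{k\times n}$, call $(i,j,\sigma)$ *slow* if $\sigma=s_{ij}$, and *fast* otherwise. Put
$$\chi_s(u):=\prod_{i=1}^k\sigma_is_{ij_i}=(-1)^{\text{number of fast resources in }u}.$$

**Contexts.** There are three kinds of request. In each, every action other than $\bot$ needs exactly the requested resources.

- With probability $\frac1{10k}$, a *bundle request* $x=(u,z)$ arrives, for a uniform bundle $u$ with a uniform tag $z\in[T^3]$.
- With probability $\frac1{10}$, a *regular request* arrives for one uniform resource.
- Otherwise, a *rush request* arrives for one uniform resource.

**Policies.** A *key* is a pair $\omega=(s,h)$, where $h$ maps bundle requests to $A$. The keys form a product set $\mathcal W$ with coordinates $s_{ij}$ and $h(x)$. Let $\nu$ be the uniform distribution on $\mathcal W$.

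The policy $\pi_\omega$ plays $h(x)$ on a bundle request $x$. It accepts all regular requests, and it accepts a rush request exactly when the resource is fast. Here accepting means playing a fixed action other than $\bot$, and rejecting means playing $\bot$.

**Rewards.** Draw a planted key $\omega=(s,h)\sim\nu$. Serving a regular or rush request pays $\frac1{2k}$. On a bundle request $x=(u,z)$, draw independent signs $y(a)\in\{\pm1\}$, for $a\in A$, with
$$\mathbb E[y(a)]=\epsilon\,\chi_s(u)\big(\mathbb I\{a=h(x)\}-1/K\big).\tag{1}$$
Each action $a\ne\bot$ pays $(1+y(a))/2$. The parameters are
$$L:=\tfrac13\ln N,\qquad q:=2\ln M,\qquad \theta:=\min\Big\{1,\Big(\frac{2eq}{kn}\Big)^k\Big\},$$
$$\Gamma:=C_0(T\theta+q\ln^2T),\qquad \epsilon:=\min\Big\{\frac1{24},\sqrt{\frac{KL}{192\,\Gamma}}\Big\},$$
where $C_0$ is the absolute constant of Lemma 6 below.

### 3.1 Hiding the planted policy from the AMO

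The score that an oracle call assigns to $\pi_\omega$ is an *additive* function of $\omega$: a sum of functions of single coordinates. We fill $\Pi$ with decoys that do well on every additive function. The next lemma is proved in Appendix B.

**Lemma 4.** *Let $\mathcal W$ be a product of $m$ finite sets of size at most $K$, let $\nu$ be uniform on it, and let $L\ge8(2+\ln K)$. There is a set $\mathcal W_0\subseteq\mathcal W$ of size $O(mKLe^{3L/2})$ with the following property. For every additive $f$ there is a product distribution $p$ with $\mathrm{KL}(p\|\nu)\le L$ such that*
$$f(\omega)>\max_{\mathcal W_0}f\quad\Longrightarrow\quad p(\omega)\ge e^{L/2}\nu(\omega).$$

Let $\Pi_0$ consist of the no-op policy and the policies with keys in $\mathcal W_0$. This set does not depend on the planted key. The instance has $\Pi=\Pi_0\cup\{\pi_\omega\}$, with ties broken in favor of $\Pi_0$ by a fixed order. Since $\ln(mK)=O(\ln^2T)$ and $e^{3L/2}=\sqrt N$, we have $|\Pi|\le N$.

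Say that a call with score $f$ is a *hit* if $f(\omega)>\max_{\mathcal W_0}f$. Any other call gets the same answer as it would from the AMO for $\Pi_0$.

**Lemma 5.** *Let $\omega=(s,h)$ have density $\rho$ with respect to $\nu$, with $s$ uniform. Suppose that for every product distribution $p$ with $\mathrm{KL}(p\|\nu)\le L$,*
$$\mathbb E_{h\sim p}\,\rho(s,h)\le e^{L/4}\quad\text{for all but an $e^{-q}$ fraction of the vectors } s.\tag{2}$$
*Then any fixed call is a hit with probability at most $e^{-q}+e^{-L/4}$.*

*Proof.* Take $p$ from Lemma 4, and let $E$ be the exceptional set in (2). The probability that the call is a hit and $s\notin E$ is at most
$$\sum_{\omega:\,s\notin E}e^{-L/2}p(\omega)\rho(\omega)\le e^{-L/2}e^{L/4},$$
because $s$ and $h$ are independent under $p$. Add $\Pr(s\in E)\le e^{-q}$. ∎

To verify (2), we need to know that no weighting of the observed bundles correlates with many parities at once. Call a distribution $\alpha$ on sign vectors *$q$-dense* if it is at most $e^q$ times the uniform distribution. Write $\hat\alpha(u):=\mathbb E_{s\sim\alpha}\chi_s(u)$.

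**Lemma 6.** *Let $q\ge k\ge1$, and let $u_1,\dots,u_T$ be independent uniform bundles. With probability at least $1-T^{-2}$, every $q$-dense $\alpha$ satisfies $\sum_{t}\hat\alpha(u_t)^2\le\Gamma$.*

The proof is in Appendix C.

## 4 Regret Analysis

This section proves Theorem 1. We draw a bundle $u_t$ and a tag $z_t$ in every round, and use them only in the set $\mathcal T$ of rounds with a bundle request. We also draw the tags without replacement. This changes the experiment by less than $1/T$ in total variation, so it changes every expected total reward by at most 1. The values $h(x_t)$, $t\in\mathcal T$, are now independent and uniform under $\nu$.

Write $y_t=y_t(a_t)$. A bundle contains $k$ units, so every run satisfies
$$\text{total reward}=\frac{\text{units sold}}{2k}+\frac12\sum_{t\in\mathcal T\text{ served}}y_t,\tag{3}$$
where "served" means that $a_t$ is neither $\bot$ nor blocked. The first term is at most $DB/2k$. We call the second term the *surplus*.

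**Lemma 7.** *We have $\displaystyle\mathbb E_\omega\mathrm{VAL}(\pi_\omega)\ge\frac{DB}{2k}+\frac{\epsilon T}{1040\,k2^k}-O(1)$.*

*Proof.* Let $\bar B=T/(20D)$, which is at least a large multiple of $\ln T$. Fix $s$ and consider three counts.

1. The regular and rush requests for a given fast resource in the first $\lceil T/12\rceil$ rounds. They arrive at rate at least $\frac9{10D}$, so the mean is at least $\frac32\bar B$.
2. The regular and bundle requests that involve a given slow resource in the first $\lfloor T/6\rfloor$ rounds. They arrive at rate $\frac1{5D}$, so the mean is at most $\frac23\bar B$.
3. The regular requests for a given resource in all $T$ rounds. The mean is $2\bar B$.

By Chernoff bounds, with probability at least $1-1/T$, all counts of types 1 and 3 are at least $B$, and all counts of type 2 are below $B$. On this event, $\pi_\omega$ sells out every fast resource by round $\lceil T/12\rceil$. It keeps every slow resource in stock through round $\lfloor T/6\rfloor$, and it sells all $DB$ units by the end.

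Let $\mathrm{sl}_i$ and $\mathrm{fa}_i$ count the slow and fast resources of group $i$ in stock at the start of round $t$. The policy plays $h(x_t)$, which differs from $\bot$ with probability $1-1/K$. By (1), its expected surplus in round $t$, given $s$ and the past, is
$$\frac{\epsilon(1-1/K)^2}{20k}\,\mathbb E_u\big[\chi_s(u)\,\mathbb I\{u\text{ in stock}\}\big]=\frac{\epsilon(1-1/K)^2}{20k}\prod_{i=1}^k\frac{\mathrm{sl}_i-\mathrm{fa}_i}{2n}.$$
On the event above, in every round either all $\mathrm{sl}_i=n$ or all $\mathrm{fa}_i=0$, so the product is nonnegative. For at least $T/13$ rounds both conditions hold, and the product equals $2^{-k}$. The complement of the event costs $O(1)$ in expectation. Now use $(1-1/K)^2\ge1/4$ and (3). ∎

Fix an algorithm. Its *decoy run* uses the same contexts, rewards and coins as the real run, but its calls are answered by the AMO for $\Pi_0$. The two runs coincide unless some call of the decoy run is a hit.

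**Lemma 8.** *The decoy run contains a hit with probability at most $3/T$.*

*Proof.* Condition on the transcript of the decoy run: the coins, the contexts, all $u_t$, the actions, and the signs $y_t$ for all $t\in\mathcal T$, served or not. This fixes every call. Assume that the event of Lemma 6 holds.

The key affects the transcript only through the signs $y_t$. By Bayes' rule, its conditional density is
$$\rho(s,h)=\prod_{t\in\mathcal T}\Big(1+\epsilon y_t\chi_s(u_t)\big(\mathbb I\{h(x_t)=a_t\}-1/K\big)\Big).$$
Each factor averages to 1 over its own coordinate $h(x_t)$. So $\rho$ is normalized, and $s$ is still uniform.

We verify (2). Let $p$ be a product distribution with $\mathrm{KL}(p\|\nu)\le L$, and put $\Delta_t=\Pr_p(h(x_t)=a_t)-1/K$. Then
$$\mathbb E_{h\sim p}\,\rho(s,h)=\prod_{t\in\mathcal T}\big(1+\epsilon y_t\Delta_t\chi_s(u_t)\big)\le\exp\Big(\epsilon\sum_{t\in\mathcal T}y_t\Delta_t\chi_s(u_t)\Big).\tag{4}$$

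By Fact 14 in Appendix A, coordinate $h(x_t)$ contributes at least $\frac13\min\{K\Delta_t^2,|\Delta_t|\}$ to $\mathrm{KL}(p\|\nu)$. Let $\mathcal T'$ be the rounds of $\mathcal T$ with $|\Delta_t|\le1/K$. Then
$$\sum_{t\in\mathcal T\setminus\mathcal T'}|\Delta_t|\le3L,\qquad\sum_{t\in\mathcal T'}\Delta_t^2\le\frac{3L}K.$$
The rounds outside $\mathcal T'$ therefore add at most $3\epsilon L\le L/8$ to the exponent in (4).

For the others, put $g(s)=\sum_{t\in\mathcal T'}y_t\Delta_t\chi_s(u_t)$ and $E=\{s:g(s)>\sqrt{3L\Gamma/K}\}$. Suppose $E$ contained more than an $e^{-q}$ fraction of the sign vectors. Then the uniform distribution $\alpha$ on $E$ would be $q$-dense, and Cauchy–Schwarz would give
$$\mathbb E_\alpha g=\sum_{t\in\mathcal T'}y_t\Delta_t\hat\alpha(u_t)\le\sqrt{3L\Gamma/K}.$$
This contradicts the definition of $E$. For $s\notin E$, the choice of $\epsilon$ gives $\epsilon g(s)\le L/8$. This proves (2).

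Since $L\ge4q$, Lemma 5 shows that each call is a hit with probability at most $2/M^2$. Sum over the calls, use $M\ge T$, and add the failure probability of Lemma 6. ∎

*Proof of Theorem 1.* In the decoy run, $h(x_t)$ is uniform given $s$, the past, $x_t$ and $a_t$. By (1), $y_t$ has conditional mean zero, so the expected surplus is zero. By (3) and Lemma 8, the real run earns at most $DB/2k+O(1)$ in expectation. By Lemma 7, some key therefore has
$$\mathrm{regret}(T)\ge\frac{\epsilon T}{1040\,k2^k}-O(1).$$
Since $L\ge q\ln^2T$, we have $\epsilon=\Omega\big(\min\{1,\sqrt{K\ln N/(T\theta)}\}\big)$. Since $kn\ge d/4$, we have $2eq/(kn)\le44\ln M/d$. Substituting gives the theorem. ∎

## 5 The approximation problem

In the instance above, every algorithm can earn most of VAL by selling single units. One might therefore hope for an efficient algorithm that always earns a constant fraction of VAL. This is also impossible.

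**Theorem 9.** *Fix an integer $v\ge5$. For all large $d$ there is a family of instances with $T=d^v$, $K\le d$, $\ln N=d$, width $O(\ln d)$ and $\mathrm{VAL}=\Theta(B)=\Omega(T/d^{3/2})$ such that:*

*(a) every algorithm with at most $e^{\sqrt d}$ calls earns $O(d^{-1/(4v+2)})\cdot\mathrm{VAL}$ in expectation on some instance, even if it sees the entire reward vector after each round;*

*(b) some algorithm with $2^dT^C$ calls earns at least $(1-o(1))\mathrm{VAL}$ in expectation on every instance.*

Since $v$ is arbitrary, polynomially many calls cannot guarantee reward $\eta\,\mathrm{VAL}-\mathrm{poly}(d,K,\ln N)\,T^{1-\xi}$ for any constants $\eta,\xi>0$.

### 5.1 Instance

Let $k=2v+1$, and let $H=2^b$ be the largest power of two with $H^k\le\sqrt d$. The actions are $[H]\cup\{\bot\}$.

We use $bk$ groups as in Section 3, with $n=\lfloor(d-1)/(2bk)\rfloor$ and $D=2bkn$. One more *common* resource is needed by every bundle, so the width is $bk+1$. Let $B=\lfloor T/(32DH^k)\rfloor$.

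A bundle request arrives with probability $1/(8D)$. Otherwise a rush request arrives for a uniform one of the $D$ resources, and it pays nothing. Keys, policies and decoys are as before, except that $h$ takes values in $[H]$. We set $L=d/3$ and $q=2\sqrt d$.

Split the groups into $b$ batches of size $k$, and split each bundle accordingly into $u^1,\dots,u^b$. On a bundle request $x=(u,z)$, one action $a^*\in[H]$ pays 1 and the others pay 0. If $\chi_s(u^l)=1$ for all $l$, then $a^*=h(x)$. Otherwise $a^*$ is uniform on $[H]\setminus\{h(x)\}$. Equivalently,
$$\Pr(a^*=a)=\frac{1+\psi_s(u)\big(H\,\mathbb I\{h(x)=a\}-1\big)}H,\qquad\psi_s(u):=\frac1{H-1}\sum_{\emptyset\ne I\subseteq[b]}\ \prod_{l\in I}\chi_s(u^l).$$

### 5.2 Analysis: Proof of Theorem 9

**The planted policy.** At most $B$ bundles can be served, so $\mathrm{VAL}\le B$. Let $t_1=2BD\le T/2$. By Chernoff bounds, the following all hold with probability $1-o(1)$.

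- Each fast resource gets at least $B$ rush requests by round $t_1$. The mean is at least $7B/4$.
- At most $B/2$ bundle requests arrive by round $t_1$. The mean is $B/4$.
- At least $B$ bundles with no fast resource arrive after round $t_1$. The mean is at least $2B$.

Under $\pi_\omega$, slow resources are used only by bundles, so none sells out before the common resource. Hence $\pi_\omega$ serves at least $B/2$ bundles after round $t_1$. None of them contains a fast resource, so each pays 1. Thus $\mathrm{VAL}\ge B/3=\Omega(d^{v-3/2})$.

As $H\le d^{1/22}$, Theorem 2(a) gives regret $\tilde O(d^{(v+1)/2+1/44})=o(B)$. This proves (b).

**The decoy run.** Take distinct tags as in Section 4. In the decoy run, $a_t^*$ is uniform given the past, $x_t$ and $a_t$. The expected reward is therefore at most $B/H$. It remains to bound the probability of a hit.

Apply Lemma 6 to each of the $H-1$ parities in $\psi_s$. The parity for $I$ involves $|I|k\le q$ groups, and marginals of $q$-dense distributions are $q$-dense. In each application,
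$$\theta\le(2eq/n)^k=\big(O(\ln d)/\sqrt d\,\big)^{2v+1}\le1/T.$$
By the triangle inequality, with probability at least $1-1/T$, every $q$-dense $\alpha$ satisfies
$$\sum_t\big(\mathbb E_{s\sim\alpha}\psi_s(u_t)\big)^2\le\Gamma':=C_0(1+q\ln^2T).$$

Condition on a transcript in this event, now including every $a_t^*$. The key has density
$$\rho(s,h)=\prod_{t\in\mathcal T}\Big(1+\psi_s(u_t)\big(H\,\mathbb I\{h(x_t)=a_t^*\}-1\big)\Big),$$
and $s$ is again uniform. For a product distribution $p$ with $\mathrm{KL}(p\|\nu)\le L$, put $\Delta_t=\Pr_p(h(x_t)=a_t^*)-1/H$. Pinsker's inequality gives $\sum_t\Delta_t^2\le L/2$. Also,
$$\mathbb E_{h\sim p}\,\rho(s,h)\le\exp\Big(H\sum_{t\in\mathcal T}\Delta_t\psi_s(u_t)\Big).$$
By the Cauchy–Schwarz argument of Lemma 8, the exponent is at most $H\sqrt{L\Gamma'/2}$ for all but an $e^{-q}$ fraction of the vectors $s$. This is at most $L/4$, because $H^2\Gamma'=\tilde O(d^{1/11+1/2})=o(L)$.

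So (2) holds, and by Lemma 5 a hit occurs with probability at most $1/T+2e^{-\sqrt d}=O(1/T)$. For some key, the real run earns at most $B/H+O(1)$. Since $H\ge\frac12d^{1/(4v+2)}$, part (a) follows. ∎

# Appendix

## A Standard Inequalities

**Fact 10** (Haussler and Welzl, 1987). Given a probability measure, a set system of VC dimension $m$, and $\eta\le1/2$, some set of $O((m/\eta)\ln(1/\eta))$ points meets every member of measure at least $\eta$.

**Fact 11** (Bonami's inequality; O'Donnell, 2014, Chapter 9). If $g$ is a polynomial of degree at most $k$ in independent uniform signs and $\lambda\ge2$, then $\|g\|_\lambda\le(\lambda-1)^{k/2}\|g\|_2$.

**Fact 12** (Freedman's inequality; Beygelzimer et al., 2011). Let $X_1,\dots,X_n$ be martingale differences with $|X_t|\le1/\mu$, and let $V$ be the sum of their conditional variances. With probability at least $1-e^{-\Lambda}$, we have $\sum_tX_t\le\mu V+\Lambda/\mu$.

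For a distribution $Q$ over policies, let $Q(a|x)$ be its probability of playing $a$ in context $x$, and let $Q^\mu(a|x):=(1-K\mu)Q(a|x)+\mu$.

**Fact 13** (Agarwal et al., 2014, Lemma 10). Let $\hat{\mathbb E}$ average over $n$ i.i.d. contexts. Suppose $\Lambda\ge\ln(2|\Pi|/\delta)$, $n\ge4K\Lambda$ and $\mu=\sqrt{\Lambda/(Kn)}$. With probability at least $1-\delta$, for all distributions $Q$ over $\Pi$ and all $\pi\in\Pi$,
$$\mathbb E_x\big[1/Q^\mu(\pi(x)|x)\big]\le6.4\,\hat{\mathbb E}_x\big[1/Q^\mu(\pi(x)|x)\big]+81.3K.$$

**Fact 14.** Let $\mathrm{ent}(x)=x\ln x-x+1\ge0$, so that $\mathrm{KL}(p\|\nu)=\mathbb E_\nu\,\mathrm{ent}(p/\nu)$. Then
$$\mathrm{ent}(1+z)\ge\tfrac13\min\{z^2,|z|\}\quad(z\ge-1),\qquad x\ln^2x\le(2+\ln K)\,\mathrm{ent}(x)\quad(0\le x\le K).$$

*Proof.* The first bound follows from the standard inequality $\mathrm{ent}(1+z)\ge z^2/(2+2z/3)$. For the second, $2\,\mathrm{ent}(x)-x\ln^2x$ has derivative $-\ln^2x$ and vanishes at 1, so it is nonnegative on $[0,1]$. For $x\ge1$,
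$$(2+\ln x)\,\mathrm{ent}(x)-x\ln^2x=(x+1)\ln x-2(x-1)\ge0.\qquad∎$$

## B Choosing the decoys (Proof of Lemma 4)

Encode each coordinate of $\omega$ by an indicator vector. The sets $\{f\ge\tau\}$ with $f$ additive become halfspaces, so they have VC dimension at most $mK+1$. Take $\mathcal W_0$ from Fact 10 with $\eta=\frac12e^{-3L/2}$.

Fix an additive $f$. If its maximizers have $\nu$-measure at least $e^{-L}$, then $\mathcal W_0$ contains one of them. The implication is then vacuous, and $p=\nu$ works.

Otherwise we use Cramér's exponential tilting. The distributions $p_\lambda\propto e^{\lambda f}\nu$ are product distributions. Their divergence from $\nu$ is continuous in $\lambda$, is zero at $\lambda=0$, and tends to $-\ln\nu(\arg\max f)>L$. Choose $\lambda>0$ so that $p=p_\lambda$ has divergence exactly $L$.

Under $p$, the function $\ell=\ln(p/\nu)$ has mean $L$ and is a sum of independent terms, one per coordinate. Fact 14 bounds the second moment of each term by $2+\ln K$ times that coordinate's divergence. Hence $\mathrm{Var}_p\,\ell\le(2+\ln K)L\le L^2/8$.

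Chebyshev's inequality gives $p(L/2\le\ell\le3L/2)\ge1/2$, and so $\nu(\ell\ge L/2)\ge\eta$. Since $\ell$ is additive, some $\omega_0\in\mathcal W_0$ has $\ell(\omega_0)\ge L/2$. Finally, $\ell$ is an increasing function of $f$, so $f(\omega)>f(\omega_0)$ implies $\ell(\omega)\ge L/2$. ∎

## C Parities on a random sample (Proof of Lemma 6)

**The population bound.** This step is the classical level-$k$ inequality (O'Donnell, 2014, Section 9.5). Let $g(s)=\sum_u\hat\alpha(u)\chi_s(u)$, summed over the $n^k$ bundles whose signs are all $+1$. These parities are orthonormal. With $\lambda=2q/k\ge2$, density and Fact 11 give
$$\|g\|_2^2=\mathbb E_\alpha g\le(\mathbb E_\alpha|g|^\lambda)^{1/\lambda}\le e^{q/\lambda}\|g\|_\lambda\le(2eq/k)^{k/2}\|g\|_2.$$
Changing the signs of $u$ does not change $\hat\alpha(u)^2$. Therefore
$$\mathbb E_u\hat\alpha(u)^2\le\theta.\tag{5}$$

**Passing to the sample.** We use Maurey's sampling argument at several scales, as in analyses of subsampled Fourier matrices (Rudelson and Vershynin, 2008; Haviv and Regev, 2016).

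Fix $\delta=2^{-i}$ with $0\le i\le\lceil\log_2T\rceil$, and put $J=\lceil64\ln T/\delta^2\rceil$. For a tuple $\mathbf s=(s^1,\dots,s^J)$, call a bundle $u$ *heavy* if $|\frac1J\sum_l\chi_{s^l}(u)|\ge\delta/2$. Let $Y_{\mathbf s}$ count the rounds with $u_t$ heavy, and let $\beta_{\mathbf s}$ be the probability that a uniform bundle is heavy.

Over the sample, $\mathbb E\exp(Y_{\mathbf s}-2T\beta_{\mathbf s})\le\exp((e-3)T\beta_{\mathbf s})\le1$. By Markov's inequality and a union bound, with probability at least $1-T^{-2}$ the sample satisfies
$$\mathbb E_{\mathbf s\text{ uniform}}\exp(Y_{\mathbf s}-2T\beta_{\mathbf s})\le T^3$$
at every scale. Assume this, and let $\alpha$ be any $q$-dense distribution. Changing measure to $\alpha^J$ costs a factor of at most $e^{qJ}$. Jensen's inequality then gives
$$\mathbb E_{\alpha^J}Y_{\mathbf s}\le2T\,\mathbb E_{\alpha^J}\beta_{\mathbf s}+qJ+3\ln T.$$

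By Hoeffding's inequality, for each $u$, the average $\frac1J\sum_l\chi_{s^l}(u)$ is within $\delta/4$ of $\hat\alpha(u)$ with probability at least $1-1/T$ under $\alpha^J$. Applying this on both sides yields
$$\#\{t:|\hat\alpha(u_t)|\ge\delta\}\le4T\Pr_u\big(|\hat\alpha(u)|\ge\delta/4\big)+O(q\ln T/\delta^2).\tag{6}$$

For $|x|\le1$, summing over our scales,
$$x^2\le\frac1T+4\sum_\delta\delta^2\,\mathbb I\{|x|\ge\delta\},\qquad\sum_\delta\delta^2\,\mathbb I\{|x|\ge\delta/4\}\le22x^2.$$
Multiply (6) by $\delta^2$, sum over the $O(\ln T)$ scales, and apply (5). This gives $\sum_t\hat\alpha(u_t)^2=O(T\theta+q\ln^2T)$. ∎

## D The matching algorithm (Proof of Theorem 2)

For $S\subseteq[d]$, let $\pi^S$ play $\pi(x)$ if $U(x,\pi(x))\cap S=\emptyset$, and $\bot$ otherwise. A policy set is *closed* if it contains $\pi^S$, for every $S$, whenever it contains $\pi$.

**Lemma 15.** *Let $\Pi^+\supseteq\Pi$ be closed, with $|\Pi^+|\le N^+$, and put $\Lambda=\lceil\ln(2^dN^+T^3)\rceil$. Some algorithm has regret $O(k\sqrt{KT\Lambda})$ and makes $T^{O(1)}$ calls to an AMO for $\Pi^+$, each on at most $T$ contexts.*

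*Proof of Theorem 2.* For (a), take $\Pi^+=\{\pi^S:\pi\in\Pi,\ S\subseteq[d]\}$. For a fixed $S$, one call for $\Pi$ optimizes over all $\pi^S$: give each blocked action the score of $\bot$. So $2^d$ calls simulate one call for $\Pi^+$.

For (b), let $w=\lfloor\ln M/(2k)\rfloor\ge\ln M/(4k)$. Partition the resources into $g=\max\{k,\lceil d/w\rceil\}$ blocks of size at most $w$, some possibly empty. A *cell* is a set of $k$ blocks. Assign each context $x$ to one cell that covers $U(x)$. The number of cells is
$$G=\binom gk\le(e+4ed/\ln M)^k.$$

A policy in $\Pi^+$ chooses, separately for each cell, some $\pi\in\Pi$ and some subset $S$ of that cell's resources. It plays $\pi^S$ on the cell's contexts. This set is closed and contains $\Pi$. As $2^{kw}\le\sqrt M$ and $d\le Gkw$, we get $\Lambda=O(G\ln(MN))$.

A call for $\Pi^+$ splits over at most $T$ nonempty cells, each needing at most $\sqrt M$ calls for $\Pi$. The total is $T^{O(1)}\sqrt M\le M$. ∎

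It remains to prove Lemma 15. We combine a penalized objective, as in Agrawal et al. (2016), with the logarithmic potential of Agarwal et al. (2014). The additional difficulty is that a blocked action reveals no reward.

### D.1 Algorithm

For a randomized policy $P$, let $R(P)$ be its expected reward in one round when nothing is sold out. Let $V_j(P)$ be its probability of requesting resource $j$, and $V_S=\sum_{j\in S}V_j$. Define
$$\phi(P):=\sum_j\big(V_j(P)-B/T\big)^+=\max_S\big(V_S(P)-|S|B/T\big)\in[0,k],\qquad F:=R-2\phi.$$
Below, $P$ and $Q$ range over mixtures of $\Pi^+$. Let $P^*$ maximize $R$ subject to $\phi=0$. Put $R^*=R(P^*)$ and $\mathrm{Reg}(P)=R^*-F(P)$. We claim that
$$\mathrm{VAL}\le TR^*,\qquad \mathrm{Reg}(P)\ge\phi(P)\ge0.\tag{7}$$

For the first claim, run $\pi\in\Pi$ and let $S_t$ be the sold-out set before round $t$. The law of $\pi^{S_t}$, with $t$ uniform, is a mixture with $\phi=0$ and reward $\mathrm{VAL}(\pi)/T$.

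For the second, put each $j$ in a random set $S$ with probability $(1-B/(TV_j(P)))^+$, and play $\pi^S$ with $\pi\sim P$. This mixture has $\phi=0$ and loses at most $\phi(P)$ in reward. So $R^*\ge R(P)-\phi(P)$.

**Epochs.** Put $\gamma_m=2^{-m}$, $\mu_m=\gamma_m/K$ and $n_m=4^{m+1}K\Lambda$. In epoch $m\ge1$, play $p_m=Q_m^{\mu_m}$, with $Q_1$ arbitrary. If $n_m>T/128$, the epoch is final and lasts until round $T$. Otherwise it lasts $n_m$ rounds.

At the end of a non-final epoch, let $\hat{\mathbb E}$ average over its rounds, and set
$$\hat R(P)=\hat{\mathbb E}\Big[\frac{P(a_t|x_t)}{p_m(a_t|x_t)}\cdot(\text{reward received in round }t)\Big].$$
Define $\hat V$ and $\hat\phi$ using the empirical distribution of the epoch's contexts, and let $\hat F=\hat R-2\hat\phi$. Writing $\mu=\mu_{m+1}$ and $\gamma=\gamma_{m+1}$, choose $Q_{m+1}$ to maximize
$$\hat F(Q)+256\mu\,\hat{\mathbb E}\sum_a\ln Q^\mu(a|x)\tag{8}$$
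to within $256\mu\gamma$.

This objective is concave and $T^{O(1)}$-Lipschitz in the vector $(Q(a|x_t))_{a,t}$. That vector ranges over a 0/1 polytope of dimension at most $KT$, over which the AMO optimizes linear functions. The ellipsoid method therefore finds an explicit mixture with $T^{O(1)}$ calls (Grötschel, Lovász and Schrijver, 1988).

### D.2 Regret Analysis

Let $W_m(P)=\mathbb E_x\sum_aP(a|x)/p_m(a|x)$. Let $\hat W(P)$ be the average of $\sum_aP(a|x)/p_{m+1}(a|x)$ over the contexts of epoch $m$. Write $m(t)$ for the epoch of round $t$, and $S_t$ for the algorithm's sold-out set before that round.

With probability $1-O(1/T)$, the following hold for all non-final epochs $m$ and all $P$, $S$ and $t$.

- **(E1)** $|\hat R(P)-\hat{\mathbb E}\,R(P^{S_t})|\le\mu_mW_m(P)+\gamma_m/4$, by Fact 12.
- **(E2)** $|\hat V_S(P)-V_S(P)|\le k\gamma_m/4$, by Hoeffding's inequality.
- **(E3)** $W_{m+1}(P)\le6.4\hat W(P)+81.3K$, by Fact 13.
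- **(E4)** The number of units of $S$ requested by round $t$, served or not, is at most $\sum_{\tau\le t}V_S(p_{m(\tau)})+k\sqrt{t\Lambda}$, by the Azuma–Hoeffding inequality.

For (E1)–(E3), take a union bound over pure policies and then average. Assume these events, and put $\kappa=400k$. We show by induction on $m$ that
$$\mathrm{Reg}(Q_m)\le14\kappa\gamma_m,\qquad\mu_mW_m(P)\le\tfrac12\mathrm{Reg}(P)+\kappa\gamma_m\ \text{ for all }P.\tag{9}$$
For $m=1$, this follows from $\mathrm{Reg}\le1+2k$ and $\mu_1W_1\le1$. Assume it through a non-final epoch $m$, and write $Q=Q_{m+1}$.

*Blocking causes little bias.* Let $S$ be the sold-out set at the end of epoch $m$, in round $t\le\frac43n_m\le T/2$. By (7), (9) and convexity, $\phi(p_i)\le15\kappa\gamma_i$ for $i\le m$. Also $\sum_{i\le m}n_i\gamma_i\le2n_m\gamma_m$ and $\sqrt{t\Lambda}\le n_m\gamma_m$. So (E4) gives
$$B|S|\le B|S|/2+31\kappa n_m\gamma_m.$$
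Since $n_m\le T/128$, we get $B|S|/T\le\kappa\gamma$. Thus in every round $\tau$ of the epoch,
$$0\le R(P)-R(P^{S_\tau})\le V_S(P)\le\kappa\gamma+\mathrm{Reg}(P).$$
Together with (E1), (E2) and (9), this yields
$$\hat F(P)\ge R^*-\tfrac52\mathrm{Reg}(P)-(3\kappa+2k)\gamma,\qquad\hat F(Q)\le R^*-\tfrac12\mathrm{Reg}(Q)+(2\kappa+2k)\gamma.\tag{10}$$

*Near-optimality controls the variance.* Compare $Q$ with $(1-\mu)Q+\mu P$ in (8). The first term changes by at least $\mu(\hat F(P)-\hat F(Q))$. Since $\mu P^\mu/Q^\mu\le1$ and $P^\mu\ge P/2$, each logarithm changes by at least
$$\ln(1-\mu)+\ln\Big(1+\frac{\mu P^\mu(a|x)}{Q^\mu(a|x)}\Big)\ge-2\mu+\frac{\mu P(a|x)}{4Q^\mu(a|x)}.$$
The total change is at most $256\mu\gamma$. Therefore $\hat F(P)-\hat F(Q)+64\mu\hat W(P)\le768\gamma$. Substituting (10),
$$64\mu\hat W(P)+\tfrac12\mathrm{Reg}(Q)\le\tfrac52\mathrm{Reg}(P)+7\kappa\gamma.$$
Taking $P=P^*$ gives the first part of (9) for epoch $m+1$. With (E3), we also get $\mu W_{m+1}(P)\le\frac14\mathrm{Reg}(P)+(0.7\kappa+81.3)\gamma$, which gives the second part.

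*Total reward.* Every blocked round requests a resource whose $B$ units went to earlier requests. By (E4), the number of blocked rounds is therefore at most
$$\sum_j(\text{requests for }j-B)^+\le\sum_t\phi(p_{m(t)})+k\sqrt{T\Lambda}.$$
Each blocked round loses at most 1, so the expected reward is at least $\mathbb E\sum_tF(p_{m(t)})-O(k\sqrt{T\Lambda})$. By (9) and concavity, $F(p_m)\ge R^*-15\kappa\gamma_m$. The failure of (E1)–(E4) costs only $O(k)$ in expectation.

Finally, $\gamma_m=2\sqrt{K\Lambda/n_m}$, the lengths $n_m$ grow geometrically, and the final epoch has $n_m>T/128$. Hence $\sum_t\gamma_{m(t)}=O(\sqrt{KT\Lambda})$. By (7), the regret is $O(k\sqrt{KT\Lambda})$, which proves Lemma 15. ∎
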